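\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}

\title{Robust Distributed Online Prediction with Lying Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized algorithm of Dekel, Gilad-Bachrach, Shamir and Xiao comes with a regret bound for every connected set of well-behaved nodes. The remaining nodes may be slow or silent, but they must tell the truth. We ask what can be guaranteed if all of them may lie, and we determine the answer on every bounded-degree network. With $k$ nodes and a long horizon $T$, the minimax regret is $\Psi\sqrt T$ up to powers of $\log k$, where $\Psi\in[\sqrt k,k]$ is a combinatorial parameter defined through nodes that are connected in series. On a ring, the optimal rate $\sqrt{kT}$ survives any number of liars. On a ladder, a balanced tree or a $3$-connected network, communication gains at most a polylogarithmic factor. On trees, the rate is attained by an algorithm that sends one vector per message.
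\end{abstract}

\section{Introduction}

Suppose that each of $k$ nodes serves a stream of $T$ prediction requests, all drawn from one distribution. Nodes that learn separately suffer a total regret of order $k\sqrt T$. For smooth convex losses, the distributed mini-batch (DMB) algorithm \cite{DMB} reduces this to the optimal order $\sqrt{kT}$.

Dekel et al.\ \cite{Robust} proposed a fault-tolerant version, ADMB, whose guarantee has an unusual form. It does not limit the number of failures. It applies to any connected set of \emph{good} nodes, unknown to the algorithm, and bounds the total regret of that set. One assumption is made about the other nodes: whatever they send describes a correct state. ADMB depends on this, since a node that reports a huge update count makes everyone adopt its predictor.

We ask which guarantees of this form remain possible, for any algorithm, once that assumption is removed. It may seem that cooperation is then useless, because a node cannot check a neighbor's claim more precisely than its own data allow. Yet on a ring, most nodes of a connected good set have many good nodes on both sides. They can rely on these, and the few nodes near the ends contribute little to the total.

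We show that this effect is governed by one parameter $\Psi$ of the network, and that the minimax regret is $\Psi\sqrt T$. Ignoring powers of $\log k$, the consequences for bounded-degree networks include the following.
\begin{itemize}
\item On a path or a ring the regret is $\sqrt{kT}$, as if nobody lied.
\item On a ladder, a grid or any $3$-connected network it is $k\sqrt T$, as if nobody communicated.
\item On a tree it is $\sqrt T\max_h b_h/\sqrt h$, where $b_h$ is the size of the largest ball of radius $h$. A square comb, for example, gives $k^{3/4}\sqrt T$.
\item On a network of diameter $d$ it is at least $k\sqrt{T/d}$.
\end{itemize}
Additional links can thus make the guarantee harder to provide, because they create more connected sets that must be protected.

Most work on lying (Byzantine) nodes bounds their share. This includes the statistical rates for a trusted master \cite{Yin,AAL}, the online bounds of \cite{Dong}, and robust gossip \cite{HKJ}. Without such a bound, the closest work we know is \cite{LAK}, where each node tests its neighbors' models on its own data and does no worse than it would alone. That work does not identify the best possible gain. In collaborative bandit and PAC problems \cite{AK,Qiao,VSS}, honest agents share the cost of searching through many arms or hypotheses. Our question concerns the precision of learning, and it already arises with two actions. We know of no earlier result that determines this precision as a function of the network.

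Sec.~\ref{sec:back} defines $\Psi$ and states the main theorem. Sec.~\ref{sec:tools} develops two graph constructions. Sec.~\ref{sec:lower} proves the lower bound and Sec.~\ref{sec:upper} the upper bound. The algorithm for general networks uses signatures and does not economize on bandwidth or computation. Sec.~\ref{sec:tree} removes these drawbacks for acyclic networks, which are the networks of \cite{Robust}.

\section{Background}\label{sec:back}

The network is a known connected graph with node set $V$, $|V|=k\ge3$, and maximum degree $\Delta$. We call its edges \emph{links}. In time-unit $t$, node $v$ predicts a point $w_{v,t}$ in a compact convex set $W$ of Euclidean diameter at most $D$. It then receives an input $z_{v,t}$, suffers the loss $f(w_{v,t},z_{v,t})$, and sends messages that reach its neighbors by the next time-unit. The loss is convex in $w$. Until Sec.~\ref{sec:tree}, we assume that $\|\nabla_wf\|\le\sigma$, that messages may be long, and that nodes can sign them unforgeably.

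An unknown connected set $S\subseteq V$ of \emph{good} nodes is fixed in advance. These nodes follow the algorithm, and each of their inputs is a fresh draw from one unknown distribution. All other nodes are controlled by an adversary. It sees everything up to and including the current inputs, but not the future. Unlike \cite{Robust}, we take the good nodes to be synchronous, equally loaded, and good throughout.

Let $F(w)=\E f(w,z)$ and let $w^\star$ minimize $F$. The \emph{excess loss} of $w$ is $F(w)-F(w^\star)$, and the expected regret of the good nodes is
\[
\sum_{v\in S}\sum_{t=1}^T\E\bigl[F(w_{v,t})-F(w^\star)\bigr].
\]
Let $\mathcal R(T)$ be the best bound on this quantity that, for every $W$ and $f$ as above, some algorithm guarantees for all $S$, all distributions and all adversaries. Logarithms are natural unless marked, and unspecified constants are absolute.

Let $X\subseteq V$ be connected. Distinct nodes $u_1,\dots,u_m\in X$, with $m\ge2$, are \emph{in series in $X$} if the links inside $X$ can be labeled by $\mathbb Z_m$ so that $u_i$ sees exactly the labels $i-1$ and $i$, and every other node of $X$ sees one label. Examples are the nodes of a ring, and the interior nodes of a path in a tree. Identifying adjacent labels shows that any two or more nodes of a series are again in series.

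For $h\ge1$, let $\kappa_h$ be the maximum of $|X\cap Y|$ over all red/blue colorings of $V$ and all connected sets $X,Y$ such that
\begin{itemize}
\item no $h+1$ blue nodes are in series in $X$, and
\item no $h+1$ red nodes are in series in $Y$.
\end{itemize}
Think of the colors as two distributions that it takes about $h$ nodes to tell apart. We will see that $X$ can then pass for an all-red good set and $Y$ for an all-blue one, so the nodes of $X\cap Y$ cannot know what to predict. Define
\[
\Psi=\max_{h\ge1}\frac{\kappa_h}{\sqrt h}.
\]
The sequence $\kappa_h$ is nondecreasing and $\kappa_k=k$, so $\sqrt k\le\Psi\le k$.

\begin{theorem}\label{thm:main}
For every network and every $T\ge1$,
\[
\Omega\!\left(\frac{D\sigma\,\Psi\sqrt T}{\Delta\log^{3/2}k}\right)\;\le\;\mathcal R(T)\;\le\;O\!\left(D\sigma\,\Psi\sqrt T\,\log^5k+D\sigma k^5\right).
\]
\end{theorem}

The lower bound uses a linear loss in one dimension, so it also holds for the smooth, bounded-variance losses of \cite{Robust}.

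\section{Two Ways to Simplify a Network}\label{sec:tools}

We say that a node \emph{touches} a set of links if it is an endpoint of one of them.

\subsection{Merging Short Cycles}

A partition of the links into classes has a bipartite \emph{incidence graph}, which joins each node to the classes it touches. Given $A\subseteq V$ and $g\ge1$, start with singleton classes and merge the links at each node of $A$. Then, as long as the incidence graph has a cycle through at most $g$ nodes, merge the classes on that cycle. Call the final incidence graph $I_g(A)$. Every class is a connected set of links, and
\begin{equation}\label{eq:closed}
\parbox{0.85\textwidth}{a closed walk in $I_g(A)$ that repeats no node, and has at most $g$ nodes outside $A$, visits only one class.}
\end{equation}
Indeed, the class can change only at nodes outside $A$, and any change would produce a cycle through at most $g$ nodes.

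If $A\subseteq A'$, applying \eqref{eq:closed} for $A'$ to each successive merge shows that every class of $I_g(A)$ lies in a class of $I_g(A')$. In particular, the order of the merges is irrelevant. Let $d_{g,A}$ be half the graph distance in $I_g(A)$, and let $B_g(A,x,r)$ be the set of nodes $v$ with $d_{g,A}(x,v)\le r$.

\begin{lemma}\label{lem:ball}
For an integer $r\ge1$, the ball $X=B_g(A,x,r)$ is connected, and every series in $X$ that avoids $A$ has at most $\max\{g,2r+1\}$ nodes.
\end{lemma}
\begin{proof}
Call a class \emph{inner} if all nodes touching it are in $X$. Each node of $X$ is reached from $x$ through at most $r$ classes, all of them inner. Hence $X$ is connected.

Let $u_1,\dots,u_m\notin A$ be in series, with $m>g$. We claim that the labeling is constant on each inner class, by induction over the merges that built it. A merge at a node of $A$ is harmless, since that node sees one label. Along a merged cycle, the label changes only at nodes $u_i$, and each is visited at most once. The labels therefore trace a closed trail of fewer than $m$ edges in the cycle $\mathbb Z_m$, and such a trail is empty.

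Now place $u_i$ at position $i-\frac12$ on the circle $\mathbb R/m\mathbb Z$, and place every other node of $X$ at its label. Nodes touching a common inner class are at most $1$ apart. So all the $u_i$ are within $r$ of the position of $x$, which gives $m\le2r+1$.
\end{proof}

We can now verify the examples of the introduction. Coloring every node blue and taking $Y=V$ gives
\begin{equation}\label{eq:ball}
|B_g(\emptyset,x,r)|\le\kappa_{\max\{g,2r+1\}}.
\end{equation}
For $g=1$ these are ordinary balls, so $b_h\le\kappa_{2h+1}$, and diameter $d$ implies $\Psi\ge k/\sqrt{2d+1}$. In a ladder or a grid, $I_4(\emptyset)$ has one class, so $\kappa_4=k$. If four nodes are in series in $V$, then $u_1,u_3$ separate $u_2$ from $u_4$, so $3$-connected networks have $\kappa_3=k$. On a ring, $X$ has at most $h+2$ blue nodes and $Y$ has at most $h+2$ red ones, so $\Psi=\Theta(\sqrt k)$. In a tree, $X\cap Y$ is a subtree whose paths have at most $2h$ interior nodes. Thus $\kappa_h\le b_{h+1}$ and $\Psi=\Theta(\max_hb_h/\sqrt h)$.

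\subsection{Contracting in Rounds}

The second construction extends the tree contraction of Miller and Reif \cite{MR} by a step for cycles. Put $q=\lceil70\log k\rceil$ and $\rho=\lceil200\log k\rceil$.

A \emph{skeleton} is a simple bipartite graph. Its vertices are \emph{units}, which are disjoint sets of nodes, and \emph{junctions}, which are disjoint sets of links. A unit is adjacent to a junction if one of its nodes touches that junction. Initially, the units are the single nodes and the junctions are the single links. Each node has weight $0$ or $1$, and the weight of a unit is the sum over its nodes. Given $h\ge1$, a \emph{round} consists of three steps.
\begin{enumerate}
\item \textbf{Fuse.} While there is a cycle with at most $q$ units, replace its junctions by their union.
\item \textbf{Prune.} Delete simultaneously all vertices of degree at most $1$.
\item \textbf{Splice.} While there is a path $J',U,J,U',J''$ with $J'\ne J''$, in which $U,J,U'$ have degree $2$ and $U\cup U'$ has weight at most $h$, delete $J$ and replace $U,U'$ by their union.
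\end{enumerate}
By induction, a unit with more than one node is a sequence in which consecutive nodes touch a common spliced-out junction. Only its two end nodes touch present junctions, at most one each. Also, the degree of the unit containing a given node never increases. These facts remain true if units are deleted between rounds.

\begin{lemma}\label{lem:progress}
If a skeleton has $\Phi$ edges and total weight $\omega$, then after one round it has $\Phi'\le\frac{17}{18}\Phi+\frac{\omega}{2h}$ edges.
\end{lemma}
\begin{proof}
Suppose Prune removes $p$ edges, leaving $e\le\Phi-p$ edges on $n\le k^2$ non-isolated vertices. At most $p$ of these vertices are leaves, and there is no cycle of length at most $2q$.

Since $(33/32)^q>k^2$, around any vertex there is a radius $j<q$ at which the balls satisfy $|B_{j+1}|\le\frac{33}{32}|B_j|$. The edges meeting $B_j$ form a tree on $B_{j+1}$. Removing $B_j$ and repeating gives $e\le\frac{33}{32}n$, so $e-n\le e/32$.

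The degrees of the vertices of degree at least $3$ therefore sum to at most $3(p+e/16)$. Split the edges into \emph{threads}, that is, maximal paths or cycles whose interior vertices have degree $2$. At most $2p+3e/32$ threads have ends, and at most $e/(2q)\le e/32$ are cycle components. So there are at most $2p+\Phi/8$ threads.

After Splice, a thread is either a $4$-cycle, or any two consecutive interior units on it weigh more than $h$. A thread of interior weight $a$ thus has at most $4+4a/h$ edges. Hence $\Phi'\le8p+\Phi/2+4\omega/h$. Adding $8\Phi'\le8\Phi-8p$ proves the claim.
\end{proof}

\section{Limits of Robust Learning with Lying Nodes}\label{sec:lower}

To make a set $X$ look partly blue when its true inputs are all red, the adversary corrupts a few random groups of nodes. The first lemma supplies groups that can be corrupted without breaking $X$ apart.

\begin{lemma}\label{lem:groups}
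Every connected set $X$ has a partition into \emph{groups}, a \emph{conflict graph} on the groups of degree at most $2\Delta q$, and a set of at most $\rho$ \emph{guard} groups for each node, such that:
\begin{enumerate}
\item[(a)] The nodes of each group of size at least $2$ are in series in $X$.
\item[(b)] If a conflict-free set $K$ of groups contains no guard of $u$ or $v$, then $u$ and $v$ survive and remain connected in $X$ when the groups in $K$ are removed.
\end{enumerate}
\end{lemma}
\begin{proof}
Run $\rho$ rounds on the subgraph induced by $X$, with all weights zero. The skeleton stays connected, and by Lemma~\ref{lem:progress} it ends empty. The groups are the units at the moment they are pruned.

(a) Let $U=(u_1,\dots,u_m)$ be a group. Just after the splice that forms $U$, label every junction $0$. Now undo the earlier operations one at a time, maintaining two properties. A unit disjoint from $U$ sees one label. A unit $(u_i,\dots,u_j)$ sees the label $i-1$ at $u_i$, the label $j$ at $u_j$, and no others.

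The parts of a fused junction inherit its label. A spliced junction gets the label $i$ if it lay between $u_i$ and $u_{i+1}$, and otherwise the label seen by the spliced unit. A pruned unit has one junction, so it sees one label. A pruned junction gets a label that its unit already sees. (If that unit lies in $U$, it is a single node, since it has degree $2$ at a later splice.) When everything is undone, we have the required labeling.

(b) Every vertex that ever appears has a \emph{trajectory}. A vertex involved in a union moves into that union, a spliced junction moves into the new unit, and a pruned vertex moves into its neighbor. If the last two vertices are pruned together, the junction moves into the unit and the trajectory stops. All trajectories end at the same vertex. The guards of a vertex are the groups on its trajectory, including its own group if it is a unit. There is at most one guard per round.

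Consider a fusion that creates a junction $J$, and a unit $U$ on its cycle. Their descendants stay adjacent until one moves into the other. So every guard of $U$ is a guard of $J$, except possibly the group containing $U$. In the exceptional case we say that the fusion \emph{lists} this group. The group is then pruned while the descendant of $J$ is still present. Two groups conflict if some fusion lists both.

A listed group contains only one unit of the cycle. Otherwise, the splice that first unites two such units would either delete the descendant of $J$ or violate $J'\neq J''$. Moreover, a node of that unit touching $J$ is an end node of the group. Each fusion through the unit containing a given node lowers that unit's degree. A group is therefore listed at most $2\Delta$ times, and has at most $2\Delta q$ conflicts.

Fix $K$, and call a vertex \emph{safe} if it has no guard in $K$. Let $H$ be the initial skeleton with the nodes of $K$ removed. We show by induction that each safe vertex, as a set of nodes or links, lies in one component of $H$. If a spliced unit is safe, then so are the two units and the junction that formed it, and these form a path. If a fused junction is safe, then so are its parts. An unsafe unit on its cycle belongs to a listed group in $K$, so there is at most one such unit, and the rest of the cycle connects the parts.

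Finally, all vertices on the trajectories of $u$ and $v$ are safe, and consecutive ones are nested or adjacent. Since the trajectories meet, $u$ and $v$ lie in one component of $H$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $h$ and $T$, $\ \mathcal R(T)=\Omega\bigl(D\sigma\kappa_h\sqrt{T/h}\,/(\Delta\log^{3/2}k)\bigr)$.
\end{theorem}

Hiding a small shift behind rare, independent corruptions is a standard device \cite{CGR,QV,Yin}. Independent corruptions would cut a long ladder into pieces, so ours must avoid conflicts. We handle the resulting dependence by tracking the posterior law of the corrupted set, in a manner reminiscent of stochastic localization \cite{Eldan}.

\begin{proof}
Take a coloring and sets $X,Y$ attaining $\kappa_h$. Let $W=[-D/2,D/2]$, $z\in\{-1,1\}$ and $f(w,z)=\sigma wz$. For a small constant $c_0$, put
\[
\lambda=\frac1{\max\{16\Delta q,\,20\rho\}},\qquad \epsilon=\frac{c_0\lambda}{\sqrt{hT\log k}}.
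\]
Let $P$ be the law of an input table $(z_{v,t})$ with independent entries, of mean $-\epsilon$ at red nodes and $+\epsilon$ at blue nodes. We build a \emph{red world}, in which the true mean is $-\epsilon$ but the table has nearly the law $P$. All nodes run the algorithm, some of them on invented inputs.

Apply Lemma~\ref{lem:groups} to $X$. By (a), each group has at most $h$ blue nodes. Draw a conflict-free set $K$ with probability proportional to $\lambda^{|K|}$. Fix $x\in X$, and let $S$ be its component in $X$ after $K$ is removed (empty if $x$ is removed). Each group is in $K$ with probability at most $\lambda$, so (b) gives
\begin{equation}\label{eq:inS}
\Pr(v\notin S)\le2\rho\lambda\le1/10\qquad\text{for all }v\in X.
\end{equation}

Generate the table in order of time, and within a time-unit in order of node index. Nodes outside $X$ draw their entries as in $P$. Entries in $X$ have mean $-\epsilon$, with one exception: a blue node of a group $i\in K$ uses the mean $-\epsilon+2\epsilon/p_i$. Here $p_i$ is the probability that $i\in K$ given the earlier entries. Given $K$, the nodes of $S$ receive honest inputs, so this is a legal adversary. Given only the earlier entries, each entry has the same law as in $P$.

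We must check that $p_i$ stays large enough. By Bayes' rule, the posterior probability of a conflict-free $K$ is proportional to $\prod_{i\in K}\lambda_i$. Here $\lambda_i$ starts at $\lambda$, and an entry $z$ at a blue node of group $i$ increases it by
\begin{equation}\label{eq:incr}
\lambda_i\cdot\frac{2\epsilon z}{p_i(1-\epsilon z)}=\frac{2\epsilon\lambda_i}{p_i}\cdot\frac{z+\epsilon}{1-\epsilon^2}.
\end{equation}
The adversary gives up, and uses the mean $-\epsilon$ from then on, once some $\lambda_i$ leaves $[\lambda/2,2\lambda]$. Until then $p_j\le2\lambda$ for all $j$, and
\[
p_i=\frac{\lambda_i}{1+\lambda_i}\Pr(\text{no group conflicting with $i$ is in }K\mid\text{earlier entries})\ge\frac34\cdot\frac{\lambda_i}{1+\lambda_i}\ge\frac{\lambda_i}2.
\]
So the prescribed means lie in $[-1,1]$. Under $P$, the increment \eqref{eq:incr} has absolute value at most $5\epsilon$ and conditional mean in $[0,9\epsilon^2]$. Each $\lambda_i$ has at most $hT$ increments, so its total drift is at most $\lambda/4$. By the maximal form of Azuma's inequality, the adversary gives up with $P$-probability at most
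\[
2k\exp\bigl(-\lambda^2/(3200\,\epsilon^2hT)\bigr)\le1/10.
\]
The two laws agree until then, so their total variation distance is at most $1/10$.

Let $a_v=\frac1T\sum_t(\frac12-w_{v,t}/D)\in[0,1]$. This is a function of the table and the algorithm's coins, and a good node $v$ has regret $D\sigma\epsilon Ta_v$ in the red world. By \eqref{eq:inS}, the expected regret there is at least
\[
D\sigma\epsilon T\sum_{v\in X\cap Y}\bigl(\E_Pa_v-\tfrac15\bigr).
\]
Exchanging colors and signs, and using $Y$, gives a blue world with the same bound for $1-a_v$. The two bounds sum to $\frac35D\sigma\epsilon T\kappa_h$. In one of the two worlds, some fixed $K$ gives at least half of this.
\end{proof}

\section{Robust Learning with a General Network}\label{sec:upper}

The nodes first collect competing claims about the losses of some candidate predictors. They then make the claims bet against each other on new inputs, until every node supports at most one claim. A shortest-path rule finally tells each node which claim to believe. By rescaling, we assume $D\sigma=1$.

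\subsection{Description of the Algorithm}

The good nodes keep a common record, using the signed relaying of Dolev and Strong \cite{DS}. A node signs and sends its input, together with its name and the time. A node accepts a new value if it arrives within $j$ time-units with $j$ distinct signatures, including the originator's. It then adds its own signature and relays the value. A value accepted by one good node is thus accepted by its good neighbors, and hence by all of $S$. This takes less than $k$ time-units, since there are only $k$ signers. The record holds the accepted value if it is unique, and a default input otherwise. The entries of good nodes are correct.

Time is divided into \emph{steps} of $2k$ time-units. Only the inputs from the first half of a step are used, so their record is final when the step ends. A \emph{stage} consists of $n/k$ steps and supplies $n$ inputs per node. An \emph{epoch} consists of $\rho+2$ stages. For a large integer constant $C$, the first epoch has $n=C^2k^3$, and $n$ doubles with each epoch. During an epoch, each node predicts with its output from the previous epoch, or initially with a fixed $w_0\in W$. Ties are broken by fixed rules.

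The \emph{scales} are the powers of two $h\le k$. Put $\epsilon_h=C\sqrt{\log k/(nh)}\le1$. A \emph{jury} of scale $h$ is the node set of a path in $I_{2h}(\emptyset)$ that has exactly $h$ nodes and starts and ends at a node. Such a path is determined by its ends, so there are at most $k^2$ juries per scale.

We will sort the juries' opinions using the next lemma. Its proof is a region-growing argument with coordinate cuts, similar to one of Indyk \cite{Indyk}.

\begin{lemma}\label{lem:cluster}
There is $\Gamma=O(\log^2k)$ with the following property. Given a set $Q$ of at most $k^2$ vectors and $\gamma>0$, call a nonempty family of disjoint subsets of $Q$ a \emph{clustering} if each subset has $\ell_\infty$-diameter at most $\Gamma\gamma$, and any two are separated by a gap of at least $\gamma$ in some coordinate. Then some distribution on at most $k^2$ clusterings covers each point of $Q$ with probability at least $3/4$.
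\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to cover mass $3/4$ of any distribution on $Q$. The bound on the support holds because the opponent has at most $k^2$ pure strategies.

Add $1/|Q|$ to the mass of each point. Let $\alpha=1/(8\log_2(2k^2))$, and take the least integer $\Gamma$ with $(1+\alpha)^{\Gamma/2}>2k^2$. If a piece has spread greater than $\Gamma\gamma$ in some coordinate, place $\Gamma$ consecutive slabs of width $\gamma$ strictly between its extreme points. Some slab has at most $\alpha$ times the mass of its lighter side. Otherwise, starting from one end, the mass would grow by a factor $1+\alpha$ at least $\Gamma/2$ times, which is impossible.

Discard that slab, charge its mass to the lighter side, and recurse on both sides. A point is on the lighter side at most $\log_2(2k^2)$ times, so the discarded mass is at most $2\alpha\log_2(2k^2)=1/4$.
\end{proof}

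In each epoch, every node performs the following computation on the record.
\begin{enumerate}
\item \textbf{Train.} For each jury of each scale, run averaged projected stochastic gradient descent on its first-stage inputs. This gives candidates $w_1,\dots,w_N$, with $N\le k^3$. Let $\phi_j(z)=f(w_j,z)-f(w_0,z)\in[-1,1]$ and $\theta=\E\phi(z)\in\mathbb R^N$.
\item \textbf{Evaluate.} The \emph{opinion} of a jury is the average of $\phi$ over its second-stage inputs. At each scale $h\ge2$, apply Lemma~\ref{lem:cluster} to the opinions, with $\gamma=4\epsilon_h$.
\item \textbf{Audit.} For each such scale and each of its clusterings, run the audit below on the remaining $\rho$ stages. It produces disjoint node sets $O_c$, one for each cluster $c$.
\item \textbf{Choose.} After each audit, the routing rule below assigns a cluster to each node $v$. Represent each cluster by one of its points. Let $\hat\theta^{v,h}$ be the coordinatewise median of the representatives assigned to $v$, weighted by the distribution on clusterings. Let $\hat\theta^{v,1}$ be the opinion of $\{v\}$. At a scale with no jury, let $\hat\theta^{v,h}=0$.
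\item \textbf{Select.} Let $\eta_h=(4\Gamma+1)\epsilon_h$. For $h=1,2,4,\dots$, node $v$ keeps those remaining candidates whose value in $\hat\theta^{v,h}$ is within $2\eta_h$ of the smallest remaining value. It outputs a survivor. This is a form of Lepski's method \cite{Lepski}.
\end{enumerate}

\paragraph{The audit.} Two clusters $c,c'$ are separated in some coordinate $j$ by a gap with midpoint $\tau$. Let $y_{cc'}(z)=\phi_j(z)-\tau$ if $c$ is above the gap, and $y_{cc'}(z)=\tau-\phi_j(z)$ otherwise, so that $y_{c'c}=-y_{cc'}$.

Each cluster has its own skeleton, initially that of the whole network. A node is \emph{live} for $c$ if it belongs to a unit of that skeleton. It has weight $1$ if it is live for at least two clusters, and weight $0$ otherwise. Weights can only decrease. Repeat the following $\rho$ times.
\begin{enumerate}
\item[(i)] Perform one round on every skeleton, using the current weights. Give every unit an account with balance zero.
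\item[(ii)] Use one stage as follows. At the start of each step, pair up at each node $u$ the clusters for which $u$ is live, leaving at most one unpaired. If $c$ is paired with $c'$, then for each input $z$ of $u$ in this step, charge $\epsilon_h-y_{cc'}(z)$ to the unit of $c$ that contains $u$. At the end of each step, delete every unit whose balance exceeds $\beta=\epsilon_hnh/100$.
\end{enumerate}
Let $O_c$ be the set of nodes that at some moment are live for $c$ alone. These sets are disjoint. Filtering by running sums is an idea of \cite{AAL}. Here no majority is available, and progress comes instead from the fact that opposite bets cancel.

\paragraph{The routing rule.} Let $g=qh$ and $r=5\rho h$, and fix a node $o$. A \emph{route} is a nonempty sequence of hops starting at $o$. Each hop is labeled by a cluster $c$, and joins two nodes, possibly equal, that touch a common class of $I_g(O_c)$. A route costs $1$ per hop and $2r$ per change of label. Let $\cost(v,c)$ be the least cost of a route to $v$ whose last label is $c$. Node $v$ is assigned a cluster minimizing $\cost(v,c)$.

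\subsection{Analysis}

We first show that the liars cannot prolong an audit.

\begin{lemma}\label{lem:ends}
Whatever the record contains, all skeletons are empty at the end of the audit.
\end{lemma}
\begin{proof}
Let $\Phi$ and $\omega$ be the number of edges and the weight, summed over all skeletons, before one repetition. Let $\Phi'$ and $\omega'$ be their values after it. At most $\Phi/2$ units survive Prune.

Every unit has weight at most $h$, only nodes of weight $1$ cause charges, and each charge is at most $3$. So every final balance, including those of deleted units, is at most $\beta+3hk\le2\beta$.

On the other hand, the two charges of a pair sum to $2\epsilon_h$ for any input. A node that is live for $a\ge2$ clusters pairs at least $2a/3$ of them. The balances therefore sum to at least $\frac23\epsilon_hn\omega'$. Hence $\frac23\epsilon_hn\omega'\le\beta\Phi$, that is, $\omega'/h\le0.015\,\Phi$. With Lemma~\ref{lem:progress},
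\[
\Phi'+\omega'/h\le0.96\,(\Phi+\omega/h).
\]
This quantity starts below $2k^4$, so no edges remain after $\rho-1$ repetitions. The last round removes the isolated vertices.
\end{proof}

The next two lemmas show that if a cluster never loses an all-good unit through its account, then most of $S$ is assigned that cluster.

\begin{lemma}\label{lem:diam}
Suppose that part (ii) never deletes a unit of cluster $c$ that is contained in $S$. Then $S\subseteq B_g(O_c,x,r)$ for every $x\in S$.
\end{lemma}
\begin{proof}
In a unit of $c$, all nodes of weight $0$ belong to $O_c$. So the unit has at most $h$ nodes outside $O_c$.

Every junction lies in one class of $I_g(O_c)$. Indeed, by induction, a fused cycle expands into a closed walk with distinct nodes, at most $qh=g$ of them outside $O_c$, and \eqref{eq:closed} applies. It follows that the classes of two junctions adjacent to a unit are at $d_{g,O_c}$-distance at most the weight of that unit.

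Take a path in $S$ from $x$ to another node $v$. From its first link to its last, it is a path in the initial skeleton whose units lie in $S$. We maintain such a path until it shrinks to one junction. This must happen, by Lemma~\ref{lem:ends}.

After Fuse, we shortcut any loops, and the classes of the ends do not change. Prune can delete only an end junction. We then drop that junction and the adjacent unit from the path, which moves that end by at most $h$. Splicing out an interior junction unites two units contained in $S$. When Splice deletes an end junction, we again drop the adjacent unit. All units dropped at one end during Splice become part of a single unit, so their total weight is at most $h$. Part (ii) does not affect the path.

The two ends thus move by at most $4h$ in total per round, and $d_{g,O_c}(x,v)\le1+4\rho h\le r$.
\end{proof}

\begin{lemma}\label{lem:route}
In any ball $X=B_g(O_c,x,r)$, at most $\kappa_{\max\{g,16r+11\}}$ nodes are assigned a cluster other than $c$.
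\end{lemma}
\begin{proof}
Let $a=\min_{v\in X}\cost(v,c)$. Every $v\in X$ has $\cost(v,c)\le a+2r$. Every route into $X$ costs at least $a-2r-1$, since we may append to it a trivial hop labeled $c$.

Suppose $v\in X$ is assigned another cluster, and consider its optimal route, which costs at most $a+2r$. Call a hop \emph{near} if its class is touched by a node of $X$. A prefix that ends with a near hop can be redirected into $X$ at the same cost. This has two consequences. First, no near hop is labeled $c$, since its prefix would cost at least $a$, and a change of label and another hop would still follow. Second, there are at most $4r+2$ near hops, since their prefixes have distinct integer costs in $[a-2r-1,a+2r]$.

Color $X\cap O_c$ red, and let $A$ be the set of all other nodes, colored blue. For $c'\neq c$ we have $O_{c'}\subseteq A$, so each near hop stays within a class of $I_g(A)$. The classes of a run of other hops form a connected set of links touched only by blue nodes, so the entire run stays within one class of $I_g(A)$. Hence $v$ belongs to $Y=B_g(A,o,8r+5)$.

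By Lemma~\ref{lem:ball}, $X$ and $Y$ are connected. Their blue and red series, respectively, have at most $\max\{g,16r+11\}$ nodes. The definition of $\kappa$ now bounds $|X\cap Y|$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every connected good set, the expected regret of the algorithm is $O(\Psi\sqrt T\log^5k+k^5)$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, and after restoring the factor $D\sigma$, this proves Theorem~\ref{thm:main}. The algorithm needs to know neither $T$ nor the number of liars.

\begin{proof}
Fix an epoch. Take an integer $\ell=O(\log k)$ such that $\max\{g,16r+11\}\le\ell h$ at all scales. Say that $v$ is \emph{accurate} at scale $h$ if $\|\hat\theta^{v,h}-\theta\|_\infty\le\eta_h$. We claim that, with probability at least $1-k^{-2}$, all good nodes are accurate at scale $1$, and at most $4\kappa_{\ell h}$ of them are inaccurate at each scale $h\ge2$. The first part is Hoeffding's inequality.

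Suppose $S$ contains no jury of scale $h$. Any two of its nodes are then joined in $I_{2h}(\emptyset)$ by a path with fewer than $h$ nodes. So \eqref{eq:ball} gives
\begin{equation}\label{eq:nojury}
|S|\le\kappa_{2h+1}\le\kappa_{\ell h},
\end{equation}
and the claim at that scale is trivial.

Otherwise, fix a jury in $S$. For large $C$, its opinion is within $\epsilon_h$ of $\theta$ with probability at least $1-k^{-20}$. Assume this, and consider a clustering in which some cluster $c$ contains that opinion. Then $\E y_{cc'}(z)\ge\epsilon_h$ for all $c'\ne c$. The pairings of a step are fixed before its inputs are drawn. So the balance of a unit of $c$ contained in $S$ is a supermartingale with at most $nh$ increments, each ranging over an interval of length $4$. It ever exceeds $\beta$ with probability at most $\exp(-\beta^2/(8nh))\le k^{-20}$.

Take a union bound over scales, clusterings, repetitions and units. By Lemmas~\ref{lem:diam} and~\ref{lem:route}, each such clustering assigns a cluster other than $c$ to at most $\kappa_{\ell h}$ good nodes. These clusterings have total weight at least $3/4$. By Markov's inequality, all but $4\kappa_{\ell h}$ good nodes receive the jury's cluster with weight greater than $1/2$. Their medians are accurate, which proves the claim.

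If $v$ is accurate at all scales up to $h$, then the best candidate survives these scales, and the expected loss of every survivor exceeds it by at most $4\eta_h$. At most $4\kappa_{2\ell h}$ good nodes are first inaccurate at scale $2h$. At the largest scale, $\kappa_{2\ell h}=k$ accounts for all remaining nodes. So, relative to the best candidate, the outputs of the good nodes lose in total at most
\[
\sum_h16\,\eta_h\kappa_{2\ell h}\le\sum_h16\,\eta_h\Psi\sqrt{2\ell h}=O\bigl(\Psi\log^4k/\sqrt n\bigr).
\]
Even when the claim fails, node $v$ loses at most $2\eta_1+2\|\hat\theta^{v,1}-\theta\|_\infty$, a quantity with second moment $O(\eta_1^2)$. By Cauchy--Schwarz, the failure event adds $O(\eta_1)$ to the expected total.

It remains to compare the best candidate with $w^\star$. Let $h$ be the largest scale at which $S$ contains a jury. By the standard bound for stochastic gradient descent, its candidate has expected excess loss at most $1/\sqrt{nh}$. Also $|S|\le\kappa_{4h+1}$, by \eqref{eq:nojury} or because $2h>k$. This contributes $O(\Psi/\sqrt n)$.

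The outputs are used for $O(\rho n)$ time-units, and so cause regret $O(\rho\sqrt n\,\Psi\log^4k)$. Summing over the epochs completed by time $T$ gives $O(\sqrt{\rho T}\,\Psi\log^4k)$. The first epoch costs $O(k^4\log k)$.
\end{proof}

\section{Robust Learning with an Acyclic Network}\label{sec:tree}

We now return to the resources and the losses of \cite{Robust}. The network is a tree, there are no signatures, and a message holds one vector. The loss is convex and $L$-smooth, and $\sigma^2$ bounds only the variance of the gradients.

\subsection{Description of the Algorithm}

ADMB adopts a neighbor's predictor if it is reported to be better trained. Here a predictor that arrives from above is kept unless a locally trained one is measurably better.

Root the tree and split it into heavy paths \cite{ST}, by joining each node to a child with the largest subtree. A path to the root meets at most $\Lambda=\lfloor\log_2k\rfloor+1$ heavy paths. For $0\le j<\Lambda$, cut each heavy path, from its top, into \emph{level-$j$ blocks} of $2^j$ nodes, ignoring any remainder.

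Epochs use $n=4k,8k,16k,\dots$. In each epoch every node holds a \emph{proposal}, initially $w_0$. For $j=\Lambda-1,\dots,0$, the following is done on a fixed schedule, with default values replacing missing or malformed messages.
\begin{enumerate}
\item Each level-$j$ block runs DMB in the background on $n$ inputs per member. Let $y$ be its average predictor, and let $x$ be the proposal of its lowest node.
\item The block takes $2\Lambda$ polls. Each poll averages $f(x,z)-f(y,z)$ over $n$ fresh inputs per member. Put $s=D\sigma/\sqrt{n2^j}$. If more than half of the polls exceed $4s$, the lowest node replaces $x$ by $y$.
\item From the top down, every non-root node that is not the lowest node of a level-$j$ block copies its parent's proposal.
\end{enumerate}
Each node predicts with its final proposal throughout the next epoch.

\subsection{Analysis}

\begin{theorem}\label{thm:tree}
For $v\in S$, let $h_v$ be the number of nodes on the path from $v$ to the highest node of $S$. The expected regret is
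\[
O\Bigl(D\sigma\sqrt T\,\log^{3/2}k\sum_{v\in S}h_v^{-1/2}\Bigr)\;\le\;O\bigl(D\sigma\,\Psi\sqrt T\,\log^{5/2}k\bigr),
\]
plus a lower-order term $O\bigl(k^2\Lambda^2(D^2L\log T+F(w_0)-F(w^\star))\bigr)$.
\end{theorem}

\begin{proof}
Consider a block of $a=2^j$ good nodes. By \cite{DMB} (restated as Theorem 1 of \cite{Robust}), DMB with batch size $b$, and with $\mu$ inputs arriving during each summation, has expected regret $O\bigl((b+\mu)D^2L+D\sigma\sqrt{m(b+\mu)/b}\bigr)$ on $m\ge b+\mu$ inputs. Take $b=\mu=2a^2$ and $m=na$. By convexity, $y$ has expected excess loss $O(s+D^2Lk/n)$.

Condition on $x$ and $y$. Integrating the gradient from $y$ to $x$ shows that each poll has variance at most $s^2$. If each poll errs with probability at most $p$, then at least half of them err with probability at most $(4p)^\Lambda$. Put $\delta=|F(x)-F(y)|$ and apply Chebyshev's inequality. If $y$ is worse, it is adopted with probability at most $(2s/(\delta+4s))^{2\Lambda}$. If $x$ is worse and $\delta>8s$, it is kept with probability at most $4s/\delta$. So the resulting proposal $x'$ satisfies
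\begin{equation}\label{eq:verdict}
\E F(x')\le\min\bigl\{F(y)+8s,\ F(x)+4^{1-\Lambda}s\bigr\}.
\end{equation}

The path from $v$ to the top of $S$ has $h_v/\Lambda$ or more consecutive nodes on one heavy path. It therefore contains a block of some level $j^*$ with $2^{j^*}\ge h_v/(4\Lambda)$. Let $u$ be the lowest node of that block. Then $u$ is the lowest node of a level-$j$ block for every $j\le j^*$. So after each such level, every node on the path from $u$ to $v$ holds the result of an all-good block whose lowest node is on that path.

Apply the first bound of \eqref{eq:verdict} at level $j^*$, and the second at each lower level. Since $\Lambda4^{-\Lambda}\le1/k$, the final proposal of $v$ has expected excess loss $O\bigl(D\sigma\sqrt{\Lambda/(nh_v)}+D^2Lk/n\bigr)$. An epoch lasts $\Theta(\Lambda^2n)$ time-units. Summing over epochs and over $v\in S$ gives the first bound and the lower-order term.

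Finally, at most $b_{2h}\le\kappa_{4h+1}\le\Psi\sqrt{5h}$ nodes have $h\le h_v<2h$. Summing over powers of two gives $\sum_vh_v^{-1/2}=O(\Psi\log k)$.
\end{proof}

\end{document}
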